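# Without Swaps, MAPF on Directed Graphs Is NP-Complete Already for Two Strongly Connected Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvability of multi-agent pathfinding on directed graphs (diMAPF) is NP-complete in general and polynomial on strongly connected digraphs. This paper determines how far the polynomial case extends. For simple moves, where one agent at a time steps onto an empty node, diMAPF is shown to be NP-complete on digraphs with only two strongly connected components, even if these are two two-way paths joined by two one-way arcs. This remains true with synchronous rotations of three or more agents, as long as adjacent agents cannot swap. The number of arcs is optimal as well: for simple moves, diMAPF is polynomial on all digraphs in which at most one arc lies on no directed cycle.

## 1 Introduction

In multi-agent pathfinding (MAPF), agents on the nodes of a graph have to reach their destinations without colliding. If the graph is directed, some moves can never be taken back. Figure 1 shows an example with two lanes. Agents can move back and forth within a lane, and they can change from the upper to the lower lane at two places.

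```
upper lane   [A] <-> [B] <-> [C]
              |               |
              v               v
lower lane   [ ] <-> [ ] <-> [ ]
```
*Figure 1: A ladder with two rungs*

The agents can be lined up in the lower lane in the order $B,A,C$. First $C$ descends, then $A$ descends and steps to the right, and finally $B$ uses the left rung. The order $A,B,C$ is impossible. In order to use the left rung, $B$ has to wait until $A$ has descended, and it then lands to the left of $A$. The right rung fails for the symmetric reason.

On undirected graphs, solvability can be decided in polynomial time (Kornhauser, Miller, and Spirakis 1984). Botea, Bonusi, and Surynek (2018) obtained the same for strongly biconnected digraphs with at least two empty nodes. Nebel (2020) proved that MAPF on directed graphs (diMAPF) is NP-hard in general. He then established the small solution hypothesis, which places diMAPF in NP, and showed that the problem is polynomial on strongly connected digraphs (Nebel 2023; 2024). For simple moves, the reason is that every move in such a digraph can be undone, an observation also made by Wu and Grumbach (2010) and Ardizzoni et al. (2022).

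These results leave a wide gap. The polynomial case has one strongly connected component and no irreversible move. The hardness proof uses acyclic digraphs, in which every node is a component and every move is irreversible. One might therefore hope that the polynomial case extends to two components, at least if only a few arcs connect them.

We show that, for simple moves, it extends by exactly one arc. Call an arc *irreversible* if it lies on no directed cycle. With at most one irreversible arc, diMAPF is polynomial, whatever the components look like (Theorem 7). With two irreversible arcs, it is NP-complete, even on ladders as in Figure 1 with longer lanes (Theorem 11). Such a digraph has two strongly connected components. Its underlying graph is a subgraph of the $2\times n$ grid with a single cycle and only four nodes of degree three.

To our knowledge, hardness was not known for two components. Recent hardness results on very restricted graphs, such as trees (Geft 2026), concern optimal plans and not solvability. Sorting with networks of stacks and queues (Even and Itai 1971; Tarjan 1972) is related, but there the items pass through intermediate storage. With two components there is no such storage, and essentially all that can be chosen is the order in which the agents change components.

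We regard this order as a schedule. One irreversible arc gives every agent a release time and a deadline, and nothing more. A second arc can give an agent two separate opportunities to cross, each of which is available only if certain other agents are ordered suitably. This suffices to carry truth values through time.

After fixing notation in Section 2, we reduce the two-component case to scheduling in Section 3. Sections 4 and 5, which are independent of each other, treat one and two irreversible arcs. Section 6 discusses the results.

## 2 Notation and Terminology

### 2.1 Graph Theory

All graphs and digraphs are finite and simple. We write $\mathcal G(D)$ for the underlying undirected graph of a digraph $D$, and $G-z$ for the graph $G$ without the node $z$. A *bridge* of a graph is an edge on no cycle. An arc of a digraph is irreversible if and only if its ends are in different strongly connected components.

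A *lane* is a digraph on nodes $1,\dots,n$ with arcs in both directions between consecutive nodes. A *ladder* consists of an upper and a lower lane of the same length, together with some *rungs*. The rung at position $q$ is the arc from node $q$ of the upper lane to node $q$ of the lower lane.

### 2.2 Multi-Agent Pathfinding

A *state* is an injective map from a set of agents to the nodes. Unoccupied nodes are *blanks*. A *simple move* takes one agent along an arc (or an edge) to a blank. A diMAPF instance $\langle D,R,I,T\rangle$ consists of a digraph, a set of agents, an initial state, and a goal state. It is *solvable* if a sequence of moves, called a *plan*, transforms $I$ into $T$.

A *rotation* advances all agents on a fully occupied directed cycle at once. A rotation on a cycle of size two is a *swap*. Unless stated otherwise, only simple moves are allowed.

We use two known results.

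**Proposition 1** (Nebel 2023). *On a strongly connected digraph $D$, a state is reachable from another one if and only if it is reachable on $\mathcal G(D)$.*

**Proposition 2.** *On undirected graphs, one can decide in polynomial time*

(a) *whether a state is reachable from another one* (Kornhauser, Miller, and Spirakis 1984), *and*

(b) *whether a given agent can reach a given node, when the other agents may be moved and may end up anywhere* (Papadimitriou et al. 1994).

On a graph or a strongly connected digraph, reachability is thus an equivalence relation, which we denote by $\approx$. We say that $x$ *can reach $u$ in $S$* if $S'(x)=u$ for some $S'\approx S$.

By $S-X$ we denote the state $S$ with the agents in $X$ deleted. Deleting agents from a plan leaves a plan, so
$$S\approx S' \quad\text{implies}\quad S-X\approx S'-X .$$
We will use this without further mention.

## 3 DiMAPF With Two Components

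Let $D$ have two strongly connected components $D_1$ and $D_2$, with all irreversible arcs leading from $D_1$ to $D_2$. For a state $S$, let $S_i$ be its restriction to the agents in $D_i$. We assume that no agent has to go from $D_2$ to $D_1$, since the instance is unsolvable otherwise.

The agents that have to go from $D_1$ to $D_2$ are called *jobs*, and the others *residents*. Let $J$ be the set of jobs and $m=|J|$. A *schedule* is a bijection $\tau\colon J\to\{1,\dots,m\}$, and $\tau(x)$ is the *slot* of $x$. The sets of jobs with a smaller and with a larger slot than $x$ are denoted by $\mathit{Before}(x)$ and $\mathit{After}(x)$.

**Lemma 3.** *The instance is solvable if and only if $I_1-J\approx T_1$, $I_2\approx T_2-J$, and there is a schedule in which every job $x$ has an irreversible arc $(u,u')$ such that*

- *within $D_1$, $x$ can reach $u$ in $I_1-\mathit{Before}(x)$, and*
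- *within $D_2$, $x$ can reach $u'$ in $T_2-\mathit{After}(x)$.*

*Proof.* In a successful plan, the residents stay in their components and every job crosses exactly one irreversible arc. Deleting all jobs from the plan yields the two equivalences. Let $\tau$ be the order of the crossings, and let $x$ cross $(u,u')$. Deleting $\mathit{Before}(x)$ from the part of the plan before this crossing yields the first item. Deleting $\mathit{After}(x)$ from the part after it yields the second item, because $\approx$ is symmetric.

Conversely, we let the jobs cross in the order $\tau$. The invariant is that, when it is the turn of $x$, the states of the two components are equivalent to $I_1-\mathit{Before}(x)$ and $T_2-\mathit{After}(x)-x$. This is true at the beginning.

Choose $S\approx I_1-\mathit{Before}(x)$ with $S(x)=u$, and $S'\approx T_2-\mathit{After}(x)$ with $S'(x)=u'$. By the invariant, we can bring $D_1$ into state $S$ and $D_2$ into state $S'-x$. Now $u'$ is blank and $x$ crosses. The resulting states $S-x$ and $S'$ satisfy the invariant for the next job. After the last job, the states are equivalent to $I_1-J\approx T_1$ and to $T_2$. ∎

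## 4 DiMAPF With One Irreversible Arc

In this section, $G$ is a connected graph with a fixed node $u$, the *exit*. An agent is *free* in a state if it can reach $u$. A free agent stays free when other agents are deleted. We will show that the moment at which an agent becomes free depends only on how many agents have left through the exit, and not on which ones.

### 4.1 Exchanging Agents

Fix an agent $x$. We write $S\approx_x S'$ if some state reachable from $S$ arises from $S'$ by renaming agents other than $x$. This is an equivalence relation, and it preserves whether $x$ is free.

The next proposition counts blanks on the different sides of an agent, a standard device for one robot among obstacles (Papadimitriou et al. 1994; Auletta et al. 1999).

**Proposition 4.** *Let $S$ and $S'$ have the same number of agents, and let $S(x)=S'(x)=z$. Then $S\approx_x S'$ in each of the following cases:*

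(a) *every component of $G-z$ has the same number of blanks in $S$ and $S'$;*

(b) *some component $C$ of $G-z$ has the same positive number of blanks in $S$ and $S'$.*

*Proof.* Consider a path from an occupied node to a blank. Shifting the agents along it, beginning with the one closest to the blank, vacates the first node, fills the last one, and leaves the occupancy of all other nodes unchanged. In a connected graph, any set of occupied nodes can therefore be turned into any other set of the same size. This proves (a).

For (b), we may assume by (a) that $S$ and $S'$ occupy the same nodes of $C$ and that a neighbor $z'\in C$ of $z$ is blank. Move $x$ to $z'$. The nodes outside $C$ induce a connected graph, so we can rearrange the agents there to match $S'-x$. Then move $x$ back. ∎

**Lemma 5.** *If $x$ is not free in $S$, and $y$ and $y'$ are free in $S$, then $S-y\approx_x S-y'$.*

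*Proof.* Suppose not. Then $S'-y\not\approx_x S'-y'$ for all $S'\approx S$. By Proposition 4(a), we have:

> (∗) In every state $S'\approx S$, the agents $y$ and $y'$ are in different components of $G-S'(x)$.

We call these components $Y$ and $Y'$. They change when $x$ moves. Take a plan that leads from a state $S'\approx S$ with $y$ on $u$ to a state with $y'$ on $u$. As $x$ is not free, it never visits $u$.

*Every move of $x$ in this plan crosses a bridge into $Y$ or into $Y'$.* Let $x$ move from $z$ to $z'$. If $z'$ were in neither component, then $y$ and $y'$ would afterward be connected through $z$, contradicting (∗). By symmetry, let $z'\in Y$.

Suppose that the edge $\{z,z'\}$ lies on a cycle $Z$, and let $z''$ be the other neighbor of $z$ on $Z$. Before the move, $Z-z$ lies in $Y$. After the move, $Z-z'$ lies in the component of $y'$. Hence neither $y$ nor $y'$ is on $Z$. Moreover, $y$ has a path to $z'$, and $y'$ has a path to $z$, that contain no other node of $Z$. Instead of moving $x$ to $z'$, we could shift agents along $Z-z$ to make $z''$ blank and then move $x$ to $z''$. This leaves $y$ and $y'$ connected through the edge $\{z,z'\}$, contradicting (∗). So this edge is a bridge.

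*At some point, $u$ lies in a third component, while $Y$ and $Y'$ both contain a blank.* When $x$ crosses a bridge into $Y$, the new $Y'$ is the complement of the old $Y$, and vice versa. This gives two rules.

- After a move into $Y$, we have $u\in Y'$ if and only if $u\notin Y$ held before.
- After a move into $Y'$, we have $u\in Y$ if and only if $u\notin Y'$ held before.

At the beginning $u\in Y$, and at the end $u\in Y'$. Consider the first move of $x$ that results in $u\in Y'$. By the second rule, it is a move into $Y$. By the first rule, $u$ was in a third component $U$ just before it. In particular, $x$ has moved earlier.

The preceding move of $x$ started with $u\notin Y'$ and did not result in $u\in Y$. So it was a move into $Y$ as well, and it left a blank in $Y'$. Between these two moves, the number of blanks in each component is constant. Hence in a state $S'$ between them, $Y'$ contains a blank, and so does $Y$, which $x$ enters next.

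If $U$ contains a blank, Proposition 4(b) with $C=U$ gives $S'-y\approx_x S'-y'$. Otherwise, let $w$ be an agent in $U$. Proposition 4(b), applied first with $C=Y'$ and then with $C=Y$, gives
$$S'-y\;\approx_x\; S'-w\;\approx_x\; S'-y'.$$
In both cases we have a contradiction. ∎

### 4.2 Release Times

A sequence $x_1,\dots,x_k$ of distinct agents is an *exit sequence* of $S$ if every $x_j$ is free in $S-\{x_1,\dots,x_{j-1}\}$.

**Lemma 6.** *Given $G$, $u$, and $S$, one can compute in polynomial time a number $r_x$ for every agent $x$ such that a sequence $x_1,\dots,x_k$ of distinct agents is an exit sequence if and only if $r_{x_j}\le j$ for all $j$.*

*Proof.* Fix $x$, and consider two exit sequences of the same length that do not contain $x$. We claim that either $x$ is free after both, or the two resulting states are $\approx_x$-equivalent.

We use induction on the length. Once $x$ is free after both sequences, it stays free. So let $S^1\approx_x S^2$ be the current states, with $x$ not free, and let $y$ and $y'$ be the agents deleted next from $S^1$ and $S^2$, respectively. Some state reachable from $S^1$ is a renaming of $S^2$. The agent $y''$ that corresponds to $y'$ in this state is free in $S^1$, and $S^1-y''\approx_x S^2-y'$. By Lemma 5, $S^1-y\approx_x S^1-y''$. This proves the claim.

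To compute $r_x$, delete free agents one by one until $x$ is free, and let $r_x-1$ be the number of deletions. A free agent always exists, namely one closest to $u$. Freeness can be tested by Proposition 2(b).

By the claim, $x$ is free after an exit sequence of length $t$ that avoids $x$ if and only if $t\ge r_x-1$. The lemma follows by induction on $k$. ∎

With that, the polynomial case can be extended beyond strongly connected digraphs.

**Theorem 7.** *With simple moves, diMAPF can be decided in polynomial time on digraphs with at most one irreversible arc.*

*Proof.* Strongly connected components that are not incident with an irreversible arc are independent of the rest. They are handled by Propositions 1 and 2(a). If anything remains, it consists of two components joined by one arc $(u,u')$, and Lemma 3 applies. Its two equivalences are again tested by Propositions 1 and 2(a).

Apply Lemma 6 to $\mathcal G(D_1)$, $u$, and $I_1$ to obtain numbers $r_x$, and to $\mathcal G(D_2)$, $u'$, and $T_2$ to obtain numbers $r'_x$. A schedule satisfies the condition of Lemma 3 if and only if it is an exit sequence of $I_1$ and its reverse is an exit sequence of $T_2$. This means that
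$$r_x\le\tau(x)\le m+1-r'_x\qquad\text{for all } x\in J.$$
The existence of such a schedule is a bipartite matching problem. ∎

## 5 DiMAPF With Two Irreversible Arcs

We first identify a scheduling problem that can be expressed by a ladder with two rungs. Then we show that this problem is NP-hard.

### 5.1 Two-Sided Scheduling

There are two *sides*, left and right. The side opposite to $c$ is denoted by $\bar c$. An instance of *two-sided scheduling* consists of an integer $\Delta\ge1$, given in unary, and a set of $m$ jobs. Every job $x$ has a *start side*, a *goal side*, a *release time* $r_x$, and a *deadline* $d_x$, where $r_x,d_x\in\{1,\dots,m\}$. Jobs with the same start side must have different release times, and jobs with the same goal side must have different deadlines.

For a given schedule, we define two counts.

- $\mathit{in}(x)$ is the number of jobs $y\in\mathit{Before}(x)$ that have the other start side than $x$ or satisfy $r_y<r_x$.
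- $\mathit{out}(x)$ is the number of jobs $y\in\mathit{After}(x)$ that have the other goal side than $x$ or satisfy $d_y>d_x$.

The job $x$ is *late* if $\mathit{in}(x)\ge r_x-1+\Delta$, and it is *early* if $\mathit{out}(x)\ge m-d_x+\Delta$. A schedule is *valid* if

- **(V1)** $r_x\le\tau(x)\le d_x$ for all jobs $x$, and
- **(V2)** every job whose start side differs from its goal side is late or early.

**Lemma 8.** *Given an instance of two-sided scheduling, one can construct in polynomial time a diMAPF instance on a ladder with two rungs that is solvable if and only if a valid schedule exists.*

*Proof.* Both lanes have $n=2m+\Delta+1$ nodes. The left rung is at position $m+1$ and the right rung at position $m+1+\Delta$. On the first $n-1$ nodes of each lane, we name places as in Figure 2.

```
left m, ..., left 2, left 1 | Δ middle places | right 1, right 2, ..., right m
```
*Figure 2: The places in a lane*

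A job $x$ starts in the upper lane on place $r_x$ of its start side. Its goal is in the lower lane on place $m+1-d_x$ of its goal side. All other places in the initial state of the upper lane, and in the goal state of the lower lane, are taken by residents. Every resident has the same start and goal node. So the two equivalences of Lemma 3 hold.

In a lane, an agent can reach node $q$ if and only if at most $q-1$ agents are on its left and at most $n-q$ agents are on its right.

Consider a job $x$ with start side left in the state $I_1-\mathit{Before}(x)$. Fewer than $m$ agents are on its left, which is no obstacle for either rung. On its right there are exactly
$$(r_x-1)+\Delta+m-\mathit{in}(x)$$
agents. The left rung permits $m+\Delta$ agents there, and the right rung permits $m$. The case of start side right is the mirror image. The same count applies in $T_2-\mathit{After}(x)$, with $m-d_x$ in place of $r_x-1$ and $\mathit{out}(x)$ in place of $\mathit{in}(x)$.

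Hence $x$ satisfies the condition of Lemma 3 with the rung on side $c$ if and only if

1. $\mathit{in}(x)\ge r_x-1$ and $\mathit{out}(x)\ge m-d_x$,
2. $x$ is late in case $c$ is not its start side, and
3. $x$ is early in case $c$ is not its goal side.

Since $\mathit{in}(x)\le\tau(x)-1$ and $\mathit{out}(x)\le m-\tau(x)$, condition 1 for all jobs implies (V1). Conversely, assume (V1). Then all jobs in slots smaller than $r_x$ count toward $\mathit{in}(x)$, and all jobs in slots larger than $d_x$ count toward $\mathit{out}(x)$. So condition 1 holds. Finally, every job has a side $c$ satisfying conditions 2 and 3 if and only if (V2) holds. ∎

### 5.2 Gadgets and Probes

We reduce from positive one-in-three satisfiability. Here one is given variables $1,\dots,\nu$ and clauses $F_1,\dots,F_\mu$ with $\mu\ge 1$, each a set of three variables. The question is whether some assignment makes exactly one variable in each clause true. This problem is NP-complete (Schaefer 1978; Garey and Johnson 1979, problem LO4).

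The idea is as follows. Time is divided into $\mu+1$ *rounds*, and each round contains one *gadget* per variable. A gadget consists of a left and a right block of jobs, and it stores a truth value by which block goes first. Additional jobs, the *probes*, can be scheduled in a gadget or in the corresponding gadget of the next round, but only where a prescribed block goes first. Probes of both kinds force the truth values to be consistent. The clauses are checked by limiting the number of probes that fit into a round.

**Parameters.** Let
$$P=\mu(2\nu+3),\qquad K=7P,\qquad N=(\mu+1)\nu,$$
$$m=2KN+P,\qquad \Delta=K(\nu+1)-P .$$
Further, let $p_1=\nu+1$, $p_{\mu+1}=\nu+2$, and $p_i=2\nu+3$ for $1<i\le\mu$. These numbers add up to $P$.

We divide the slots $1,\dots,m$ into consecutive rounds, where round $i$ has $2K\nu+p_i$ slots. The gadget of variable $v$ in round $i$ has number $g=(i-1)\nu+v$, and we set
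$$a_g=2K(g-1)+p_1+\dots+p_{i-1},\qquad b_g=a_g+p_i .$$
All slots in the interval $(a_g,\,b_g+2K]$ belong to round $i$. Moreover,
$$2K(g-1)\le a_g<b_g\le 2K(g-1)+P,\qquad a_{g+1}\ge a_g+2K,\qquad b_{g+1}\ge b_g+2K. \tag{1}$$

**Blocks.** For every gadget $g$ and side $c$, the *$c$-block* of $g$ consists of $K$ jobs with start side and goal side $c$. Its $j$-th job has release time $a_g+j$ and deadline $b_g+K+j$.

**Probes.** A *$c$-probe* is a job with start side $\bar c$ and goal side $c$. Let $c_i$ be left for odd $i$ and right for even $i$. For every gadget $g$ in a round $i\le\mu$, with $h=g+\nu$, we add the following *probes of $g$*:

- for each side $c$, one *standard* $c$-probe with release time $a_g+K+1$ and deadline $b_h+K$;
- if the variable of $g$ is in $F_i$, one *extra* $c_i$-probe with release time $a_g+K+2$ and deadline $b_h+K-1$.

There are $2KN$ block jobs and $P$ probes, so there are $m$ jobs in total. By (1), the release times on each start side are distinct, and so are the deadlines on each goal side. The instance has polynomial size.

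For a probe $x$ of $g$ and $h=g+\nu$, the first part of (1) gives the following bounds on the thresholds for being late and early:
$$2Kg+K\nu-P\;\le\; r_x-1+\Delta\;\le\;2Kg+K\nu, \tag{2}$$
$$2K(N-h+1)+K\nu-P\;\le\; m-d_x+\Delta\;\le\;2K(N-h+1)+K\nu. \tag{3}$$

### 5.3 From Assignments to Schedules

**Lemma 9.** *If some assignment makes exactly one variable in each clause true, then there is a valid schedule.*

*Proof.* Let the *leader* of the gadget of variable $v$ in round $i$ be $c_i$ if $v$ is true, and $\bar c_i$ otherwise. The gadgets $g$ and $g+\nu$ then have opposite leaders. Assign every $c$-probe of $g$ to the one of these two gadgets whose leader is $c$.

Go through the gadgets in order. For each of them, schedule

1. the block of its leader, by increasing release time,
2. the assigned probes that stem from the previous round, by increasing deadline,
3. the assigned probes of the gadget itself, by increasing release time, and
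4. the other block, by increasing release time.

Consider the probes of the gadgets of a round $i\le\mu$. Of the standard probes, $\nu$ are assigned to round $i$ and $\nu$ to round $i+1$. An extra probe is assigned to round $i$ exactly if its variable is true. So $\nu+1$ probes go to round $i$, and $\nu+2$ go to round $i+1$. Consequently, every round $i$ receives exactly $p_i$ probes, and its jobs fill exactly its slots.

We check (V1). In gadget $g$, the $j$-th job of the first block gets a slot in $[a_g+j,\,b_g+j]$. The $j$-th job of the second block gets a slot in $[a_g+K+j,\,b_g+K+j]$. The assigned probes get slots in $[a_g+K+1,\,b_g+K]$. This settles block jobs and standard probes.

An extra probe is assigned to the same gadget as the standard probe of the same side. It comes after that probe in step 3 and before it in step 2. So it also meets its release time and its deadline.

We check (V2). Let $x$ be a $c$-probe of $g$, and let $h=g+\nu$.

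If $x$ is assigned to $h$, then $\mathit{in}(x)$ counts all block jobs of the gadgets $1,\dots,g$, because they are released before $x$. It also counts the $c$-blocks of the gadgets $g+1,\dots,h$, because the start side of $x$ is $\bar c$. Hence $\mathit{in}(x)\ge 2Kg+K\nu$, and $x$ is late by (2).

If $x$ is assigned to $g$, then $\mathit{out}(x)$ counts all block jobs of the gadgets $h,\dots,N$, because their deadlines are larger than $d_x$. It also counts the $\bar c$-blocks of the gadgets $g,\dots,h-1$, because the goal side of $x$ is $c$. Hence $\mathit{out}(x)\ge 2K(N-h+1)+K\nu$, and $x$ is early by (3). ∎

### 5.4 From Schedules to Assignments

**Lemma 10.** *If there is a valid schedule, then some assignment makes exactly one variable in each clause true.*

*Proof.* Fix a valid schedule. By (V1), all block jobs are scheduled in their own round. Therefore round $i$ contains exactly $p_i$ probes.

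We say that side $c$ *leads* gadget $g$ if more than $K/2$ jobs of its $c$-block have slots in $(a_g,\,a_g+K]$. At most one side leads a gadget.

Let $x$ be a $c$-probe of a gadget $g$ in round $i$, and let $h=g+\nu$. By (V2), at least one of the following two cases applies.

*Case 1: $x$ is late. Then $x$ is scheduled in round $i+1$, and $c$ leads $h$.*

The block jobs of gadgets beyond $h$ are released after $a_h+2K\ge d_x$, so they do not precede $x$. The $\bar c$-blocks of gadgets beyond $g$ have the same start side as $x$ and larger release times, so they do not count toward $\mathit{in}(x)$. Let $z$ be the number of jobs in the $c$-block of $h$ that precede $x$. Allowing for all probes, we get
$$\mathit{in}(x)\le 2Kg+K(\nu-1)+z+P .$$
Together with (2), this yields $z\ge K-2P$.

In particular $z>0$, so $a_h<\tau(x)\le b_h+K$, and $x$ is in round $i+1$. The $z$ jobs have slots in $(a_h,\,a_h+K+P]$. At least $K-3P>K/2$ of them thus have slots in $(a_h,\,a_h+K]$.

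*Case 2: $x$ is early. Then $x$ is scheduled in round $i$, and $c$ leads $g$.*

The block jobs of gadgets before $g$ have deadlines at most $b_g<r_x$, so they do not follow $x$. The $c$-blocks of gadgets before $h$ have the same goal side as $x$ and smaller deadlines, so they do not count toward $\mathit{out}(x)$. Let $z$ be the number of jobs in the $\bar c$-block of $g$ that follow $x$. Then
$$\mathit{out}(x)\le 2K(N-h+1)+K(\nu-1)+z+P .$$
Together with (3), this again yields $z\ge K-2P$.

In particular $z>0$, so $a_g+K<\tau(x)<b_g+2K$, and $x$ is in round $i$. The $z$ jobs lie in $(a_g+K,\,b_g+2K]$, an interval of at most $K+P$ slots. This leaves room for at most $3P$ jobs of the $c$-block of $g$. The remaining ones, at least $K-3P>K/2$, have slots in $(a_g,\,a_g+K]$.

We now read off the assignment. The two standard probes of $g$ cannot fall under the same case, because then both sides would lead the same gadget. So one of them is in round $i$ and the other in round $i+1$, and the gadgets $g$ and $g+\nu$ are led by opposite sides.

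Make variable $v$ true if $c_1$ leads its gadget in round 1. By induction, $c_i$ leads its gadget in round $i$ if and only if $v$ is true. It follows that the extra probe for $v\in F_i$ is in round $i$ if $v$ is true, and in round $i+1$ if $v$ is false.

Let $e_i$ be the number of true variables in $F_i$. Round 1 contains $\nu+e_1$ probes. Since this number is $p_1=\nu+1$, we get $e_1=1$. For $1<i\le\mu$, round $i$ contains
$$(\nu+3-e_{i-1})+(\nu+e_i)$$
probes. Since this number is $p_i=2\nu+3$, we get $e_i=e_{i-1}$. So $e_i=1$ for all $i$. ∎

The main result is now immediate.

**Theorem 11.** *With simple moves, diMAPF is NP-complete on ladders with two rungs. The same holds if rotations of three or more agents are permitted in addition.*

*Proof.* NP-hardness follows from Lemmas 8, 9, and 10. Membership in NP holds on all digraphs (Nebel 2023). A ladder has no directed cycle with three or more nodes, so permitting rotations on such cycles changes nothing. ∎

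Together with Theorem 7, this gives the exact limits of the polynomial case.

**Corollary 12.** *Assume that $\mathrm P\ne\mathrm{NP}$ and that only simple moves are allowed, and fix $k\ge1$. Then diMAPF is polynomial on digraphs with at most $k$ strongly connected components if and only if $k=1$. Likewise, it is polynomial on digraphs with at most $k$ irreversible arcs if and only if $k=1$.*

## 6 Conclusion and Outlook

For simple moves, the tractability of diMAPF on strongly connected digraphs survives one irreversible arc, and it is lost with the second one. Three aspects of this seem worth noting.

First, the hardness has nothing to do with finding routes. On a ladder with two rungs, every agent makes at most one irreversible move and has only two arcs to choose from. The difficulty lies in the order of these moves.

Second, the hard instances are subdivisions of a single graph, and only two of their edges are one-way. Bounding the treewidth, the number of cycles in the underlying graph, the number of junctions, and the number of one-way arcs, even all at once, therefore does not make the problem tractable.

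Third, it matters here whether swaps are allowed, although this makes no difference for the small solution hypothesis. With swaps, the agents in a lane can be put into any order. An instance on a ladder with at least one rung is then solvable whenever no agent has to go upward.

Two questions remain. We have proved Theorem 7 only for simple moves, and we have not settled whether it extends to rotations. Further, our reduction uses residents as spacers. We do not know the complexity on ladders with two rungs when all agents have to change lanes.
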